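# Sharp Elimination Times for Ranking and Selection with Many Normal Systems of Common Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how soon a sequential elimination procedure can discard each inferior system when the number $K$ of systems grows as the error probability $\alpha$ vanishes. Observations are independent and normal with a known common variance, and an indifference-zone parameter is optional. We propose a procedure with three properties. (1) It selects the best system with probability at least $1-\alpha$ for every $K$ and $\alpha$. (2) If $\log K$, the absolute means, and the reciprocal of the top gap are at most $\alpha^{-o(1)}$, and a horizon parameter is chosen accordingly, then each inferior system is eliminated by a benchmark time, to first order, with probability tending to one. (3) Under the same conditions, no valid elimination procedure improves on this benchmark throughout a rank neighborhood of the configuration. For the slippage configuration, the neighborhood contains only relabelings. There, without an indifference zone, multiplicity costs nothing to first order up to $K=\alpha^{-1/2}$, and we give its exact first-order cost beyond that point. An unknown common variance is also covered when $K\to\infty$ and the standardized gaps are bounded.

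**Keywords:** ranking and selection • sequential elimination • Bonferroni correction • sparse mixtures

## 1. Introduction

Ranking and selection (R&S) asks which of $K$ simulated systems has the largest mean. A fixed-precision procedure must answer with a probability of correct selection (PCS) of at least $1-\alpha$. Many such procedures work by elimination: each iteration simulates every survivor once, and a discarded system never returns. Some assume that the best system leads by a known amount $\delta>0$ (Kim and Nelson 2001, Frazier 2014). Others do not (Fan et al. 2016), which we encode as $\delta=0$. Throughout,
$$L=\log(1/\alpha),\qquad \ell=\log K .$$

Pairwise procedures usually apply the Bonferroni correction, which in effect replaces $L$ by $L+\ell$. Wang, Wan, and Chen (2023), hereafter WWC, proposed likelihood ratio procedures that omit this correction and accept any $\delta\ge0$. Their Theorems 4 and 5 state a PCS guarantee and bound the expected elimination time. For unit variances and a system lying $\Delta_i$ below the best, the bound is $(1+o(1))\,4L/(\Delta_i+\delta)^2$. However, $K$ is fixed in this limit. Thus $L$ and $L+\ell$ are equivalent, and the bound cannot show whether anything was saved.

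To our knowledge, related work leaves this question open. Garivier and Kaufmann (2016) and Degenne and Serré (2026) obtain sharp constants, but for a fixed instance. Aronow et al. (2026) determine the optimal total sample size uniformly in $K$, up to constant factors and under unrestricted allocation. The closest result on excluding a given system is due to Kim and Ramdas (2025). They find the locally minimax rate for a fixed sample size and error level, without the constant.

We obtain the constant when $K$ and $1/\alpha$ grow together. Under the assumptions of Section 2.1, which include a common variance, our contributions are as follows.

1. **A valid procedure.** Its PCS guarantee holds for all $K$ and $\alpha$ (Theorem 1). A new argument is needed, because the guarantee in WWC fails as stated (Proposition 1).
2. **Matching bounds.** The procedure attains a benchmark $t_i$ for every inferior system $i$ (Theorem 2), and $t_i$ is a local minimax lower bound (Theorem 3). When $\ell=o(L)$, the procedure is optimal at each configuration and improves the WWC bound by a factor of up to two (Corollary 1).
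3. **The cost of multiplicity.** In the slippage configuration with $\delta=0$, the optimal time has four phases, separated at $K=\alpha^{-1/2}$, $\alpha^{-1}$, and $\alpha^{-2}$ (Theorem 5).

Optimality here refers to the elimination procedures that WWC study. Unrestricted allocation can use fewer observations in total. Unlike WWC, we do not treat unequal variances.

Several ingredients come from earlier work. We keep the hypothesis testing model of WWC. Testing only the null parameters in a preliminary confidence set is the device of Berger and Boos (1994). Estimating the mixture density of many sample means in Hellinger distance is standard in empirical Bayes theory (Jiang and Zhang 2009). Averaging lower bounds over labelings follows Chen and Li (2016). The function $u$ in Section 5.2 is the sparse detection boundary of Ingster (1997), and the tail-count argument there is that of Donoho and Jin (2004).

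Section 2 sets up the problem and the benchmark. Sections 3 and 4 treat known and unknown variance. Section 5 evaluates the benchmark, and Section 6 concludes.

## 2. Problem Statement and Methodology Overview

### 2.1. Problem Setup

**Assumption 1.** *The observations $X_{j,n}\sim\mathcal N(\mu_j,1)$, for $1\le j\le K$ and $n\ge1$, are independent. The lead $\Delta$ of the best system over the runner-up satisfies $\Delta>0$ and $\Delta\ge\delta$.*

Any known common variance reduces to one by scaling. Inferior systems may be tied. We regard all observations as generated in advance and write $\bar X_{j,n}$ for the sample means.

An *elimination procedure*, possibly randomized, observes every system in the surviving set $\mathcal S_n$ at iteration $n$ and then discards some of them. It stops when at most one remains. Let $N_i$ be the number of iterations in which system $i$ is observed, and let
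$$\mathbb U_i=\{\lambda\in\mathbb R^K:\lambda_i\ge\lambda_j+\delta\text{ for all }j\ne i\}.$$
The procedure is *valid* if $\mathrm P_\lambda(i\text{ is ever eliminated})\le\alpha$ for all $i$ and all $\lambda\in\mathbb U_i$. Every procedure with the PCS guarantee is valid, since ties are covered by continuity over finite horizons.

Our procedure has one tuning parameter, an integer horizon $T\ge2$. Put
$$\epsilon=\Big(\frac{\log T}{L}\Big)^{1/9},\qquad b=\epsilon^3\sqrt L,\qquad z=\frac{\epsilon b}{8},\qquad r=\min\{\lceil\epsilon^{-3}\rceil,K-1\}.$$

**Assumption 2.** *As $\alpha\to0$, the quantities $K,\delta,\mu,T$ may vary subject to*
$$\log T=o(L),\qquad \max_j|\mu_j|\le T,\qquad L+\ell\le\sqrt T\,\min(1,\Delta^2).$$

A suitable $T$ exists whenever $\ell$, $\max_j|\mu_j|$, and $1/\Delta$ are at most $\alpha^{-o(1)}$. For example, $T=\lceil e^{\sqrt L}\rceil$ covers bounded means, fixed $\Delta$, and $K\le\exp(L^c)$ for any fixed $c$.

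Statements under Assumption 2 hold for all sufficiently small $\alpha$, uniformly in $i$. The assumption gives $\epsilon\to0$, $\epsilon\ge L^{-1/9}$, and
$$\frac{rb^2}{\epsilon}+b\sqrt L+r\log T+\sqrt L=O(\epsilon^2L),\qquad (r+1)Te^{-z^2/2}\le\frac1T. \tag{1}$$

### 2.2. The Need for a New Validity Argument

The statistics $\Lambda^{(1)}_{i,n}\le\Lambda^{(2)}_{i,n}$ of WWC divide by a quantity that includes the maximized likelihood of $n_0$ warm-up iterations. The proof of their Theorem 4 integrates this factor as though it were a probability density. It is not one, and the conclusion can fail.

**Proposition 1.** *Fix $\alpha$. Take unit variances, no indifference zone, parameter space $[-1,1]^K$, $\mu_j=-j/K^2$, and $n_0=K$. Then the PCS of both known-variance procedures of WWC tends to zero as $K\to\infty$.*

**Proof.** Let $n=K+1$ and $Y_j=\sqrt n\,\bar X_{j,n}$. With probability tending to one, all warm-up sample means lie in $[-1,1]$. Equations (12) and (16) of WWC then give
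$$\log\Lambda^{(2)}_{1,n}\le\frac1{2n}\sum_j(X_{j,n}-\bar X_{j,n_0})^2-\frac14\max_j(Y_j-Y_1)_+^2 .$$
The first term has mean $1/2$. The $Y_j$ are independent normals with unit variance and means in $[-1,0]$, so the maximum diverges in probability. Both statistics of the best system therefore fall below the elimination threshold $\alpha$. □

### 2.3. The Benchmark and Some Essential Properties

Let $\varphi_n$ be the $\mathcal N(0,1/n)$ density. Define
$$g_{\lambda,n}(y)=\sum_{j=1}^K\varphi_n(y-\lambda_j),\qquad H(f,g)=\|\sqrt f-\sqrt g\|_2,\qquad H_n(\mu,\lambda)=H(g_{\mu,n},g_{\lambda,n}).$$
We use the following standard facts about the Hellinger distance $H$.

- $H^2$ is jointly convex and subadditive. Hence changing one coordinate moves $g_{\lambda,n}$ by at most $\sqrt2$, and deleting $k$ summands moves it by at most $\sqrt k$.
- $H$ cannot increase under a Markov kernel. Hence $H_n$ is nondecreasing in $n$, and $|\sqrt{f(A)}-\sqrt{g(A)}|\le H(f,g)$, where $f(A)=\int_Af$.

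Fix an inferior system $i$. Call the other systems its *rivals*, list their means as $\nu_1\ge\dots\ge\nu_{K-1}$, and put $\Delta_i=\nu_1-\mu_i$. The first $r$ rivals are *leading*. For $\lambda\in\mathbb U_i$ and real $n>0$, let
$$V_n(y)=\Big[-\log\sum_{j\ne i}e^{-n(y-\lambda_j)_+^2/2}\Big]_+,\qquad C_n(\lambda)=\frac n2(\lambda_i-\mu_i)_+^2+\sum_{k\le r}V_n(\nu_k).$$
Thus $V_n(y)$ measures how surprising it is, under $\lambda$, that some rival has a sample mean as large as $y$. The benchmark is
$$t_i=\min\{n\in\mathbb Z^+:\ C_n(\lambda)\ge L\text{ for all }\lambda\in\mathbb U_i\text{ with }H_n(\mu,\lambda)\le T^2\}. \tag{2}$$

The condition in (2) is monotone in $n$. It charges for multiplicity only through null configurations whose histogram of sample means resembles the true one. We have
$$\frac{2L}{(\Delta_i+\delta)^2}\le t_i\le\Big\lceil\frac{4(L+\ell)}{(\Delta_i+\delta)^2}\Big\rceil. \tag{3}$$
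For the left inequality, obtain $\lambda$ from $\mu$ by raising $\mu_i$ to $\nu_1+\delta$. The right inequality is the Bonferroni bound. It follows from the case $k=1$ of
$$V_n(\nu_k)\ge\tfrac n2(\nu_k+\delta-\lambda_i)_+^2-\ell. \tag{4}$$

**Lemma 1.** *Let $\epsilon\le1$, $x\ge0$, and $n\ge(1+\epsilon)^2m$. Then*

(a) $V_n(y-x/\sqrt n)\ge(1+\epsilon)V_m(y)-x^2/\epsilon$;

(b) $V_m(y+x/\sqrt m)\le V_n(y)/(1+\epsilon)+x^2/\epsilon$.

*Both statements also hold with $V_n(y)$ replaced by $ny_+^2/2$.*

**Proof.** For $s\ge1$ and $a_j\ge0$ we have $\sum a_j^s\le(\sum a_j)^s$, so $V_{sm}\ge sV_m$. Also,
$$(v+x)_+^2\le(1+\epsilon)v_+^2+2x^2/\epsilon\qquad(v\in\mathbb R). \tag{5}$$
Applying (5) to each summand gives
$$V_{n/(1+\epsilon)}(y)\le V_n(y-x/\sqrt n)+x^2/\epsilon,\qquad V_m(y+x/\sqrt m)\le V_{(1+\epsilon)m}(y)+x^2/\epsilon .$$
Combine these with the first observation. The last claim is the case of one summand. □

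**Lemma 2.** *Under Assumption 2, suppose that $\lambda\in\mathbb U_i$, $H_n(\mu,\lambda)\le T^2$, and $\lambda_i-\delta\le\nu_{K-1}-1/\sqrt n$. Then $K\le T^5$.*

**Proof.** The half-line above $\nu_{K-1}-1/(2\sqrt n)$ has mass at least $0.69(K-1)$ under $g_{\mu,n}$ and at most $0.31(K-1)+1$ under $g_{\lambda,n}$. Hence $0.27\sqrt{K-1}-1\le T^2$. □

## 3. Setting of Normality with a Known Variance

### 3.1. A Concrete Procedure

Elimination distorts the histogram of the sample means. To retain an undistorted view, we make each system a *sentinel* independently with probability $1/T$ and keep the sentinels for $T$ iterations. This costs about one observation per system on average. For $2\le m\le T$, let
$$\hat g_m(y)=T\sum_{j\text{ sentinel}}\varphi_{m(m-1)}(y-\bar X_{j,m}).$$
Since $\frac1m+\frac1{m(m-1)}=\frac1{m-1}$, we have $\mathbb E_\lambda\hat g_m=g_{\lambda,m-1}$.

Let $\tilde H$ be the Hellinger distance after $\{|y|>2T\}$ is merged into a single atom. Put $\varrho^2=10T^3\log(9T/\alpha)$ and
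$$\mathcal D_n=\{\lambda\in\mathbb R^K:\tilde H(\hat g_m,g_{\lambda,m-1})\le\varrho\text{ for }2\le m\le n\}.$$
These sets decrease in $n$ and are invariant under permutations of the coordinates.

With $U_{j,n}=\bar X_{j,n}+b/\sqrt n$ and $D_{j,n}=\bar X_{j,n}-b/\sqrt n$, the test statistic is
$$G_{i,n}=\inf_{\lambda\in\mathbb U_i\cap\mathcal D_n}\Bigg\{\frac n2(\lambda_i-U_{i,n})_+^2+\max_{m\le n}\sum_{\substack{j\in\mathcal S_m\setminus\{i\}\\ D_{j,m}>U_{i,n}}}V_m(D_{j,m})\Bigg\}, \tag{6}$$
where $\inf\emptyset=\infty$. The thresholds are
$$\Gamma=\Big(\sqrt{\log(3T^2/\alpha)}+\sqrt2\Big)^2,\qquad h_n=2\sqrt{\log(3Kn^2/\alpha)/n}.$$

**Algorithm 1.** Draw the sentinels and let $\mathcal S_1$ contain all systems. For $n=1,2,\dots$, until at most one system remains:

1. Observe each system in $\mathcal S_n$ once.
2. If $n\le T$, eliminate each nonsentinel $i$ with $G_{i,n}\ge\Gamma$.
3. If $n>T$, eliminate each $i$ for which some other $j\in\mathcal S_n$ has $\bar X_{j,n}-\bar X_{i,n}+\delta>h_n$.

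Given $T$, the threshold $\Gamma$ does not involve $K$. Step 3 is a Bonferroni fallback. Under Assumption 2, a given inferior system reaches it with probability at most $3/T$, as the proof of Theorem 2 shows.

### 3.2. Statistical Validity

**Lemma 3.** *For every $\lambda\in\mathbb R^K$, $\mathrm P_\lambda(\lambda\notin\mathcal D_T)\le\alpha/3$.*

**Proof.** Let $Z$ be a sum of independent $[0,1]$-valued variables, with mean $\bar z$. Its Chernoff exponent at $x$ is at least $x\log(x/\bar z)-x+\bar z\ge(\sqrt x-\sqrt{\bar z})^2$. Hence $W=(\sqrt Z-\sqrt{\bar z})^2$ satisfies $\mathrm P(W>v)\le2e^{-v}$, and so $\mathbb Ee^{W/2}\le3$.

Because $\varphi_{m(m-1)}\le T$, each $\hat g_m(y)/T^2$ is such a sum. So is the mass of the atom divided by $T^2$. Therefore $\tilde H^2(\hat g_m,g_{\lambda,m-1})/T^2$ is an integral of variables $W$ against a measure of total mass $4T+1\le5T$. Jensen's inequality gives $\mathbb E\exp\{\tilde H^2/(10T^3)\}\le3$. Apply Markov's inequality and sum over $m$. □

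**Theorem 1.** *For all $\alpha\in(0,1)$, $K\ge2$, $T\ge2$, and $\delta\ge0$, Algorithm 1 is valid. Under Assumption 1, it stops and selects the best system with probability at least $1-\alpha$.*

**Proof.** Let $\lambda\in\mathbb U_i$ be the true mean vector, and fix $m,n\le T$. The variables
$$W_i=\tfrac n2(\lambda_i-\bar X_{i,n})_+^2,\qquad W_j=V_m(\bar X_{j,m})\quad(j\ne i)$$
are independent, and $\mathrm P(W_i>v)\le e^{-v}$. For $v>0$, let $y$ solve $V_m(y)=v$. Then
$$\sum_{j\ne i}\mathrm P(W_j>v)\le\sum_{j\ne i}e^{-m(y-\lambda_j)_+^2/2}=e^{-v}.$$
For $0<\theta<1$, it follows that
$$\mathbb Ee^{\theta\sum_jW_j}=\prod_j\Big(1+\int_0^\infty\theta e^{\theta v}\,\mathrm P(W_j>v)\,dv\Big)\le e^{2\theta/(1-\theta)}.$$
Taking $\theta=1-\sqrt{2/\Gamma}$ yields $\mathrm P(\sum_jW_j\ge\Gamma)\le e^{-(\sqrt\Gamma-\sqrt2)^2}=\alpha/(3T^2)$.

If $\lambda\in\mathcal D_T$, then $G_{i,n}\le\max_{m\le n}\sum_jW_j$. A union bound over $(m,n)$ and Lemma 3 show that Step 2 eliminates $i$ with probability at most $2\alpha/3$. Step 3 does so with probability at most $\sum_{n>T}Ke^{-nh_n^2/4}\le\alpha/3$.

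If the best system is never eliminated, the strong law and $h_n\to0$ show that all other systems eventually are. □

### 3.3. Asymptotic Efficiency

Let CS be the event that the best system is never eliminated. Put $\gamma=\delta+\min_{j\ne k}|\mu_j-\mu_k|$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every inferior system $i$,*
$$\mathrm P_\mu\big(N_i>(1+4\epsilon)t_i+3\big)\le\frac3T,\qquad \mathbb E_\mu\big[(N_i-(1+4\epsilon)t_i)_+\mathbf 1_{\mathrm{CS}}\big]=O(1).$$
*If also $L+\ell\le\sqrt T\gamma^2$, the factor $\mathbf 1_{\mathrm{CS}}$ may be omitted.*

For $T=\lceil e^{\sqrt L}\rceil$, the extra condition holds at every fixed configuration with distinct means, which is the setting of WWC. It prevents nearly tied survivors from running for a long time after the best system has been lost.

**Proof.** Write $t=t_i$, $n_1=\lceil(1+\epsilon)^2t\rceil$, and $n_2=\lceil(1+\epsilon)n_1\rceil$. By (3) and Assumption 2,
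$$t+1\le n_1\le n_2\le(1+4\epsilon)t+3\le T.$$
Let $E$ be the event that

- $i$ is not a sentinel;
- $\mu\in\mathcal D_T$; and
- $|\bar X_{j,m}-\mu_j|\le z/\sqrt m$ for all $m\le T$, whenever $j$ is $i$ or a leading rival.

By Lemma 3 and (1), $\mathrm P(E^c)\le3/T$. Suppose that $E$ occurs and $N_i>n_2$. Parts 1–3 derive a contradiction.

*Part 1: Better leading rivals survive until iteration $n_1$.* Suppose that a leading rival $k$ with $\mu_k\ge\mu_i$ is eliminated at iteration $m<n_1$. Since $(b+z)/(b-z)\le\sqrt{1+\epsilon}$,
$$U_{i,n_2}\le\mu_i+\frac{b+z}{\sqrt{n_2}}\le\mu_k+\frac{b-z}{\sqrt m}\le U_{k,m}.$$
System $i$ appears in none of the sums defining $G_{k,m}$, because $D_{i,m'}\le\mu_i\le U_{k,m}$ for all $m'\le m$. Every system in those sums therefore appears in the corresponding sum for $G_{i,n_2}$.

Swapping coordinates $i$ and $k$ maps $\mathbb U_i\cap\mathcal D_{n_2}$ into $\mathbb U_k\cap\mathcal D_m$. It preserves the multiset of rival coordinates, and hence the functions $V$. Thus $G_{i,n_2}\ge G_{k,m}\ge\Gamma$, which contradicts $N_i>n_2$.

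*Part 2: Clearly better rivals supply enough evidence.* Put $y_0=\mu_i+4b/\sqrt t$. We claim that every $\lambda\in\mathbb U_i$ with $H_t(\mu,\lambda)\le T^2-3$ satisfies
$$C':=\frac t2(\lambda_i-\mu_i)_+^2+\sum_{k\le r:\ \nu_k>y_0}V_t(\nu_k)\ \ge\ L-12b\sqrt L. \tag{7}$$
If $V_t(y_0)=0$, then $C'=C_t(\lambda)\ge L$.

Suppose instead that $V_t(y_0)>0$. Measure all means from $\mu_i$ in units of $t^{-1/2}$. Then $y_0$ becomes $\beta=4b$, and $\delta$ becomes some $d\le\nu_1$. Every rival has $\lambda_j<\beta$, and $\sum_{j\ne i}e^{-(\beta-\lambda_j)^2/2}<1$. Put
$$\xi=(\beta+d-(\lambda_i)_+)_+,\qquad x=(\lambda_i)_++\xi=\max(\lambda_i,\beta+d).$$
Every rival has $\beta-\lambda_j\ge\xi$. Expanding $(\nu_k-\lambda_j)^2$ around $\beta$ therefore gives
$$V_t(\nu_k)\ge\tfrac12(\nu_k-\beta)^2+(\nu_k-\beta)\xi\qquad\text{when }\nu_k>\beta .$$

Obtain $\lambda'$ from $\lambda$ by moving coordinate $i$ to $x$ and one rival to $\beta$. Then $\lambda'\in\mathbb U_i$ and $H_t(\mu,\lambda')\le T^2$, so
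$$C:=\tfrac12x^2+\sum_{k\le r}\tfrac12(\nu_k-\beta)_+^2\ \ge\ C_t(\lambda')\ \ge\ L.$$
Now $\frac12(x-\xi)^2\ge\frac12x^2-(\beta+d)\xi$ and $(\nu_1-\beta)_+\ge d-\beta$. Hence $C'\ge C-2\beta\xi$. Since $\xi\le x\le\sqrt{2C}$, we get $C'\ge C-12b\sqrt C$. This expression increases on $C\ge L$, which proves (7).

*Part 3: System $i$ is eliminated by iteration $n_1$.* Take $\lambda\in\mathbb U_i\cap\mathcal D_{n_1}$. The constraint at $m=t+1$ gives $\tilde H(g_{\mu,t},g_{\lambda,t})\le2\varrho$. The mass of $g_{\mu,t}$ outside $[-2T,2T]$ is at most $Ke^{-T^2/2}\le1$, so that of $g_{\lambda,t}$ is at most $(1+2\varrho)^2$. Thus $H_t(\mu,\lambda)=O(\varrho)=O(T^{7/4})$, and (7) applies.

By Part 1, each leading rival $j$ with $\mu_j>y_0$ belongs to $\mathcal S_{n_1}$. It also satisfies
$$D_{j,n_1}\ge\mu_j-2b/\sqrt{n_1}>\mu_i+2b/\sqrt{n_1}\ge U_{i,n_1}.$$
Lemma 1(a), (7), and (1) now give
$$G_{i,n_1}\ge(1+\epsilon)(L-12b\sqrt L)-4(r+1)b^2/\epsilon=(1+\epsilon)L-O(\epsilon^2L).$$
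This exceeds $\Gamma=L+O(\epsilon^2L)$, which is the desired contradiction.

*Part 4: Expectations.* We have shown that
$$(N_i-n_2)_+\le(T+1)\mathbf 1_{E^c}+\sum_{n>T}\mathbf 1\{N_i>n\}.$$
For $n>T$, Assumption 2 gives $n\Delta^2\ge\sqrt n(L+\ell)$, and hence $h_n\le\Delta/2$. Comparing $i$ with the best system yields
$$\mathrm P(N_i>n,\mathrm{CS})\le e^{-n\Delta^2/16}\le(\alpha/K)^{\sqrt n/16}.$$
Under the condition on $\gamma$, the same argument applies to every pair of survivors, so $\mathrm P(N_i>n)\le K^2(\alpha/K)^{\sqrt n/16}$. Both bounds sum to $o(1)$ over $n>T$. □

For the lower bound, define the *rank neighborhood* $\mathcal N_i(\mu)$. It consists of all $\mu'$ with $\mu'_i=\mu_i$ whose ordered rival means satisfy
$$\nu'_k=\nu_k\quad(k\le r),\qquad \nu'_k\in\{\nu_l:\ k\le l\le\min(T^6k,K-1)\}\quad(k>r).$$
The leading rivals keep their means. Every other rival may be replaced by one whose logarithmic rank is larger by $o(L)$. Each such $\mu'$ satisfies Assumption 1.

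**Theorem 3.** *Under Assumptions 1 and 2, for every inferior $i$ there is a distribution $\Pi$ on $\mathcal N_i(\mu)$, invariant under relabeling of the rivals, such that*
$$\sup_{\text{valid procedures}}\ \int\mathrm P_{\mu'}\big(N_i\le(1-2\epsilon)t_i-2\big)\,\Pi(d\mu')\longrightarrow0 .$$
*In particular, every valid procedure has $\mathbb E_{\mu'}[N_i\mathbf 1_{\mathrm{CS}}]\ge(1-o(1))t_i-2$ for some $\mu'\in\mathcal N_i(\mu)$.*

**Proof.** Let $n=t_i-1$ and $m=\lfloor n/(1+\epsilon)^2\rfloor\ge(1-2\epsilon)t_i-2$. We may assume that $m\ge1$. By (2), some $\lambda\in\mathbb U_i$ has $H_n(\mu,\lambda)\le T^2$ and $C_n(\lambda)<L$. Put $K'=K-1-r$ and $p=T^{-5}$.

*Part 1: The distribution $\Pi$.* Draw $K'$ ranks independently. Each is uniform on $\{r+1,\dots,K-1\}$ with probability $p$ and equals $K-1$ otherwise. Let $Q$ be the law of the corresponding mean. Assign $\nu_1,\dots,\nu_r$ and these $K'$ means to the rivals in uniformly random order.

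For $j<K'$, the number $B_j$ of drawn ranks not exceeding $r+j$ is binomial with mean $pj$. The configuration lies outside $\mathcal N_i(\mu)$ only if, for some $1\le k\le K'$, either $B_{k-1}\ge k$, or $T^6k<K'$ and $B_{T^6k}<k$. This has probability at most
$$\sum_{k\ge1}\big[(ep)^k+e^{-Tk/8}\big]=o(1).$$
Let $\Pi$ be the conditional law given membership in $\mathcal N_i(\mu)$. We may ignore this conditioning below.

*Part 2: A null mixture.* If $K'=0$, let $x=0$ and let $Q_0$ be uniform on the list $(\lambda_j)_{j\ne i}$. Otherwise, let $Q_0$ give weight $p$ to that uniform law and weight $1-p$ to the point $\nu_{K-1}$, and let $x=\sqrt n(\nu_{K-1}+\delta-\lambda_i)_+$.

If $x>1$, then Lemma 2 and (4) give $L>r(x^2/2-5\log T)$, with $r\ge\epsilon^{-3}$. So $x^2=O(\epsilon^3L)$ in all cases. Put $\lambda^*=\max(\lambda_i,\mu_i)+x/\sqrt n$. Then $Q_0$ is supported on $(-\infty,\lambda^*-\delta]$.

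Let $f=Q_0*\varphi_m$. Let $\nu_1,\dots,\nu_s$ be the leading means that exceed $\max_{j\ne i}\lambda_j$, where $0\le s\le r$. Write $Y_0$ for the sample mean of system $i$ after $m$ iterations, and $Y_1,\dots,Y_{K-1}$ for those of its rivals. Define two product laws.

- Under $\mathrm P_1$, we have $Y_0\sim\mathcal N(\mu_i,1/m)$, $Y_k\sim\mathcal N(\nu_k,1/m)$ for $1\le k\le r$, and $Y_k\sim f$ for $k>r$.
- $\mathrm P_0$ is the same, except that $Y_0\sim\mathcal N(\lambda^*,1/m)$ and $Y_1,\dots,Y_s\sim f$.

The law $\mathrm P_0$ is a mixture over configurations in $\mathbb U_i$.

Let $\psi(Y)$ be the conditional probability, given the sample means, that the procedure eliminates $i$ within $m$ iterations, averaged over permutations of the rivals. By sufficiency, $\psi$ does not depend on the true means. By validity, $\mathbb E_0\psi\le\alpha$.

If $K'\ge1$, then
$$H\Big(\sum_{k>r}\varphi_m(\cdot-\nu_k),\ \sum_{j\ne i}\varphi_m(\cdot-\lambda_j)\Big)\le T^2+\sqrt{r+1}+1\le2T^2.$$
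After both functions are normalized to densities, their distance is at most $4T^2/\sqrt{K'}$. Convexity gives $K'H^2(Q*\varphi_m,f)\le16pT^4=16/T$. The $K'$-fold products are therefore within $4/\sqrt T$ in total variation.

If $N_i\le m$, then either $i$ is eliminated within $m$ iterations or the best system is eliminated. The probability in the theorem is thus at most $\mathbb E_1\psi+\alpha+o(1)$.

*Part 3: Change of measure.* For $0\le k\le s$, let $w_k$ be the ratio of the $\mathrm P_1$-density of $Y_k$ to its $\mathrm P_0$-density. Set $w_k$ to zero at distances exceeding $z/\sqrt m$ from the $\mathrm P_1$-mean. By (1), these truncations remove $\mathrm P_1$-probability $o(1)$. Since $f\ge\frac p{K-1}\sum_{j\ne i}\varphi_m(\cdot-\lambda_j)$, Lemma 1(b) gives
$$w_0\le A_0:=\exp\Big\{\frac{n(\lambda_i-\mu_i)_+^2}{2(1+\epsilon)}+\frac{(x+z)^2}{\epsilon}\Big\},$$
$$w_k\le\frac{K-1}{r^2}A_k,\qquad A_k:=r^2T^5\exp\Big\{\frac{V_n(\nu_k)}{1+\epsilon}+\frac{z^2}{\epsilon}\Big\}\quad(1\le k\le s).$$

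Suppose that $s\ge1$. Under $\mathrm P_0$, the $M=K'+s$ coordinates indexed by $J=\{1,\dots,s\}\cup\{r+1,\dots,K-1\}$ are exchangeable. Put $\bar w_k=M^{-1}\sum_{j\in J}w_k(Y_j)$.

Because $K-1\le rM$, the terms with $j\le s$ contribute at most $A_k$ to $\bar w_k$. The remaining contribution has $\mathrm P_1$-mean at most one. Hence the symmetric event $F=\{\bar w_k\le2A_k\text{ for }1\le k\le s\}$ satisfies $\mathrm P_1(F^c)\le rT^{-5}$.

Average over the ordered $s$-tuples of distinct indices in $J$, of which there are at least $(M/e)^s$. This gives
$$\begin{aligned}\mathbb E_1\psi&\le o(1)+A_0\,\mathbb E_0\Big[\psi\mathbf 1_F\prod_{k=1}^sw_k(Y_k)\Big]\\&\le o(1)+A_0e^s\,\mathbb E_0\Big[\psi\mathbf 1_F\prod_{k=1}^s\bar w_k\Big]\le o(1)+\alpha A_0\prod_{k=1}^s(2eA_k).\end{aligned}$$
The final bound also holds when $s=0$. By $C_n(\lambda)<L$ and (1), the logarithm of its last term is at most $-L+L/(1+\epsilon)+O(\epsilon^2L)$, which tends to $-\infty$. □

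## 4. Setting of Normality with an Unknown Variance

Suppose now that the common variance $\sigma^2$ is unknown. Put $L'=\log(4/\alpha)$ and choose $n_0\ge2$ such that
$$\eta:=4\sqrt{\frac{L'}{K(n_0-1)}}\le\frac14.$$
Use $n_0$ preliminary iterations only to compute the pooled sample variance $S^2$. Multiply $\delta$ and all later observations by $\sqrt{1-\eta}/S$. Then run Algorithm 1 with $\alpha/2$ in place of $\alpha$ in $\Gamma$, $h_n$, and $\varrho$, and with $\varrho$ further increased by $8\sqrt{L'}$.

**Theorem 4.** *This procedure has PCS at least $1-\alpha$ whenever the standardized problem $(\mu/\sigma,\delta/\sigma)$ satisfies Assumption 1. If that problem also satisfies Assumption 2 and has benchmark $t_i$, then, with probability at least $1-4/T$,*
$$N_i\le n_0+(1+O(\epsilon+\eta))\,t_i+O(1).$$

**Proof.** Laurent and Massart (2000, Lemma 1) give $\mathrm P(|\chi_k^2-k|>2\sqrt{kx}+2x)\le2e^{-x}$. Hence $|S^2/\sigma^2-1|\le\eta$ with probability at least $1-\alpha/2$. Condition on such a value of $S$. The rescaled observations have variance $v\in[1-2\eta,1]$, so every normal tail bound in the proofs of Theorems 1 and 2 remains true.

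The mean of $\hat g_m$ differs from $g_{\lambda,m-1}$ only in that each component variance is multiplied by some $v'\in[v,1]$. For $v'\ge1/2$,
$$H^2\big(\mathcal N(0,v'),\mathcal N(0,1)\big)\le\frac{2(1-\sqrt{v'})^2}{1+v'}\le(1-v')^2.$$
The resulting distance is at most $2\eta\sqrt K\le8\sqrt{L'}$. Lemma 3 and Theorem 1 therefore hold at level $\alpha/2$, which proves the PCS guarantee.

We still have $\varrho=O(T^{7/4})$ and $\Gamma=L+O(\epsilon^2L)$. The condition in (2) for the rescaled problem at $n$ is the condition for the standardized problem at $vn$. The rescaled benchmark is thus at most $\lceil t_i/v\rceil=O(\sqrt T)$, and Parts 1–3 of the proof of Theorem 2 apply. □

If $K\to\infty$, the choice $n_0=1+\lceil L/\sqrt K\rceil$ gives $\eta\to0$ and $n_0=o(L)$. If also $\Delta_i/\sigma$ is bounded, then $n_0=o(t_i)$ by (3). The known-variance lower bound is then attained to first order.

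## 5. Analytical Evaluations

We return to unit variance and evaluate the benchmark in two regimes.

### 5.1. Study 1: Subpolynomially Many Systems

Let
$$I_i=\min_{\lambda\in\mathbb U_i}\tfrac12\|\mu-\lambda\|^2=\min_c\tfrac12\Big[(c+\delta-\mu_i)_+^2+\sum_k(\nu_k-c)_+^2\Big].$$

**Corollary 1.** *Under Assumptions 1 and 2, if $\ell=o(L)$, then $t_i\le(1+o(1))L/I_i+1$. Moreover, every valid procedure satisfies $\mathrm P_\mu(N_i\le(1-\epsilon)L/I_i)\to0$.*

**Proof.** Choose integers $q\to\infty$ with $q\le\epsilon^{-3}$ and $q\ell=o(L)$. Define $I'$ as $I_i$ with the sum restricted to $k\le q$. By (4), $C_n(\lambda)\ge nI'-q\ell$ on $\mathbb U_i$.

If $q\ge K-1$, then $I'=I_i$. Otherwise, the minimizer $c$ for $I'$ satisfies
$$x:=(c+\delta-\mu_i)_+=\sum_{k\le q}(\nu_k-c)_+\ge q(\nu_q-c)_+.$$
Evaluating the full objective at $c+x/q$ gives $I_i\le(1+1/q)^2I'$. This proves the first claim.

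For the second, let $n=\lfloor(1-\epsilon)L/I_i\rfloor$. Over $n$ observations per system, the log-likelihood ratio of $\mu$ to its projection on $\mathbb U_i$ has law $\mathcal N(nI_i,2nI_i)$ under $\mu$. Truncate it at $(1-\epsilon/2)L$. Validity and Chebyshev's inequality give
$$\mathrm P_\mu(N_i\le n)\le\alpha+e^{-\epsilon L/2}+8/(\epsilon^2L)\to0.\qquad\square$$

We always have $I_i\ge(\Delta_i+\delta)^2/4$, the rate in WWC. The inequality is strict when $\nu_2>(\nu_1+\mu_i-\delta)/2$. The ratio approaches two when $\delta=0$ and many rivals are nearly best. For fixed $K$, information constants of this type are classical (Tartakovsky et al. 2014). The corollary shows that one elimination procedure attains all of them even when $K=\alpha^{-o(1)}$.

### 5.2. Study 2: The Slippage Configuration

Let one mean be $\Delta$ and all others zero. Then $\mathcal N_i(\mu)$ contains only relabelings of $\mu$. Define $u(0)=\ell$ and, for $c>0$,
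$$u(c)=\max_{1/2\le s\le1}(1-s)\Big(\ell-\frac{c^2}{2s}\Big)=\begin{cases}(\ell-c^2)/2,&c\le\sqrt{\ell/2},\\ (\sqrt{2\ell}-c)_+^2/2,&c>\sqrt{\ell/2}.\end{cases}$$
Roughly, $e^{u(c)}$ systems can lie $c$ standard errors above the rest without being noticed. With $a=\Delta\sqrt n$ and $d=\delta\sqrt n$, put
$$\Psi(n)=\inf_{c\ge0}\Big\{\tfrac12(c+d)^2+\big[\tfrac12(a-c)_+^2-u(c)\big]_+\Big\},\qquad t^*=\inf\{n>0:\Psi(n)\ge L\}.$$

**Theorem 5.** *Under Assumptions 1 and 2, the slippage configuration has $t^*/(1+\epsilon)\le t_i\le(1+\epsilon)^2t^*+1$. If $\delta=0$, then*
$$\Delta^2t^*=\begin{cases}4L,&\ell\le L/2,\\ (L+2\ell)^2/(2\ell),&L/2\le\ell\le L,\\ 3L+3\ell/2,&L\le\ell\le2L,\\ 2L+2\ell,&\ell\ge2L.\end{cases} \tag{8}$$
*If $\delta=\Delta$, then $\Delta^2t^*=\min(L+\ell,2L)$.*

**Proof.** Since $u$ is nonnegative and nonincreasing, rescaling $c$ shows that
$$\Psi(\theta n)\ge\theta\Psi(n)\qquad(\theta\ge1). \tag{9}$$
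Multiply all means by $\sqrt n$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Put $\varphi^c=\varphi(\cdot-c)$ and $g_\lambda=\sum_j\varphi^{\lambda_j}$. Note that $H(g_\mu,K\varphi)\le\sqrt2$.

*Part 1: Lower bound on $t_i$.* Given $c\ge0$, set $\lambda_i=c+d$. Place $M$ rivals at $c$ and the rest at zero, where $M=K-1$ if $c=0$ and $M=\lfloor e^{u(c)}\rfloor\le\sqrt K$ otherwise.

For $c>0$, let $s$ attain the maximum defining $u(c)$. The inequality
$$(\sqrt{g+h}-\sqrt g)^2\le\min(h,h^2/g)\le h^{1/s}g^{1-1/s}$$
gives
$$H^2(K\varphi+M\varphi^c,K\varphi)\le M^{1/s}K^{1-1/s}e^{(1-s)c^2/(2s^2)}\le1.$$
Removing $M\varphi$ adds at most $\sqrt K-\sqrt{K-M}\le1$ to the distance. Thus $H_n(\mu,\lambda)\le5$, which is also true for $c=0$.

Since $\log M\ge u(c)-\log2$, the infimum of $C_n$ over the set in (2) is at most $\Psi(n)+\log2$. By (9), this is less than $L$ when $n<t^*/(1+\epsilon)$.

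*Part 2: A counting bound.* Suppose that $H_n(\mu,\lambda)\le T^2$ and $2\le x\le\sqrt{2L}$. We claim that
$$M(x):=\#\{j:\lambda_j\ge x\}\le T^5e^{u(x)}. \tag{10}$$
Let $v$ be the median of $x$, $\sqrt{2\ell}$, and $2x$, and let $A=\{|y|>v\}$. Every real $\theta$ satisfies $\varphi^\theta(A)\ge\varphi(A)$. Since $\bar\Phi(v)\le e^{-x^2/2}\bar\Phi(v-x)$, every $\theta\ge x$ satisfies
$$\varphi^\theta(A)-\varphi(A)\ge\bar\Phi(v-x)-2\bar\Phi(v)\ge\tfrac12\bar\Phi(v-x).$$
Also $\sqrt{g_\lambda(A)}\le\sqrt{K\varphi(A)}+T^2+\sqrt2$ and $K\varphi(A)\le e^{\ell-v^2/2}$. Therefore
$$\tfrac12M(x)\bar\Phi(v-x)\le g_\lambda(A)-K\varphi(A)=O(T^4)\,e^{(\ell/2-v^2/4)_+}.$$
Finally, $1/\bar\Phi(v-x)=O(\sqrt L)\,e^{(v-x)^2/2}$ and $(v-x)^2/2+(\ell/2-v^2/4)_+=u(x)$. This proves (10).

*Part 3: Upper bound on $t_i$.* Let $n>(1+\epsilon)^2t^*$. By (9), $\Psi(n)\ge\Psi(n/(1+\epsilon))\ge(1+\epsilon)L$. Suppose that some $\lambda$ in the set in (2) has $C_n(\lambda)<L$. Put $c=\lambda_i-d$, so that $c<\sqrt{2L}$.

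If $c<-1$, then Lemma 2 and (4) give $C_n(\lambda)\ge(a+d)^2/4-5\log T$. The choice $(a-d)/2$ in the infimum shows that $\Psi(n)\le(a+d)^2/4$. Hence $C_n(\lambda)>L$, a contradiction.

If $c\ge-1$, divide the rivals into at most $T$ groups. Group $x=0$ contains those with $\lambda_j<2$. For integers $2\le x\le c$, group $x$ contains those with $\lambda_j\in[x,x+1)$. Every group has at most $T^5e^{u(x)}$ members. Choose the group that contributes most to the sum defining $V_n(\nu_1)$. Then
$$\begin{aligned}C_n(\lambda)&\ge\tfrac12(x+d-1)_+^2+\big[\tfrac12(a-x-2)_+^2-u(x)\big]_+-6\log T\\&\ge\Psi\big(n/(1+\epsilon)\big)-O(1/\epsilon+\log T)>L.\end{aligned}$$
The second line uses (5) and $u(x)\le u(x/\sqrt{1+\epsilon})$. This is again a contradiction.

*Part 4: Closed forms.* If $d=a$, the infimum defining $\Psi$ equals $\max(a^2/2,a^2-\ell)$ and is attained at $c=0$. This gives the formula for $\delta=\Delta$.

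Now let $d=0$. The value at $c=0$ is at least $L$ exactly when $a^2\ge2(L+\ell)$. For $s\in[1/2,1]$,
$$\min_{c>0}\Big\{\frac{c^2}{2s}+\frac{(a-c)_+^2}{2}\Big\}=\frac{a^2}{2(1+s)},\qquad\text{attained at }c=\frac{as}{1+s}.$$
Hence the values at all $c>0$ are at least $L$ provided that
$$a^2\ge2(1+s)\big(L+(1-s)\ell\big)=2(L+\ell)+2(sL-s^2\ell)\quad\text{for all }s\in[1/2,1]. \tag{11}$$
If $\ell\ge2L$, then (11) follows from $a^2\ge2(L+\ell)$.

If $\ell\le2L$, then (11) is also necessary. Indeed, suppose that it fails for some $s$. At $c=as/(1+s)$ we then have both $c^2/2+(a-c)^2/2-u(c)<L$ and $c^2/2<s^2(3-2s)L/(1+s)<L$, so $\Psi(n)<L$. Maximizing $sL-s^2\ell$ over $[1/2,1]$ yields (8). □

**Table 1.** First-order elimination times in the slippage configuration with $K=\alpha^{-\kappa}$, in units of $L/\Delta^2$

| $\kappa$ | $\to0$ | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Bonferroni bound (3), $\delta=0$ | 4 | 6 | 8 | 12 | 20 |
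| Optimal, $\delta=0$ | 4 | 4 | 4.5 | 6 | 10 |
| Optimal, $\delta=\Delta$ | 1 | 1.5 | 2 | 2 | 2 |

Without an indifference zone, Theorems 2, 3, and 5 show that the WWC value $4L/\Delta^2$ remains attainable up to $K=\alpha^{-1/2}$. For any larger power, no valid elimination procedure attains it for every position of the best system. With $\delta=\Delta$, multiplicity costs at most a factor of two.

## 6. Conclusion

For normal systems with a common variance, we gave a valid elimination procedure that matches a local minimax lower bound to first order as $K$ grows with $1/\alpha$ under Assumption 2. The bound holds at the configuration itself when $\log K=o(\log(1/\alpha))$, and up to relabeling in the slippage configuration.

The results are asymptotic, and the relative error $\epsilon$ decays slowly. We make no claim about performance at moderate $\alpha$ or about the cost of computing (6). Open directions include (1) shrinking the rank neighborhood to relabelings for every configuration, (2) allowing unequal variances or common random numbers, and (3) finding a simpler statistic with the same efficiency.
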